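\documentclass[preprint,3p,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newtheorem{Assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\begin{frontmatter}

\title{The Scattering Transform of Non-Gaussian Long-Memory Processes at Every Depth:
a Multiple Scaling Limit and the Recovery of Hermite Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X=A(G)$, where $G$ is a stationary Gaussian process whose spectral density is
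$|\lambda|^{\beta-1}$ times a smooth factor, and $A$ is a locally Lipschitz function of
Hermite rank one whose derivative grows at most exponentially. We find the limit of the
scattering transform of $X$ of any order $n$, for the modulus nonlinearity and a real or
analytic Schwartz wavelet, when the scale parameters $j_1<\dots<j_n$ diverge with ratios
bounded away from one and infinity. The limit is the modulus of a Gaussian process and is
given by a differential recursion. A nondegeneracy condition is needed only when an inner
layer lies beyond the critical coupling $(1-\beta)j_k=j_{k-1}+O(1)$. If all layers lie
beyond it and the first $n$ Hermite coefficients of $A$ are nonzero, the limit is
proportional to the absolute value of the $n$-th coefficient. If the second coefficient is
nonzero, the asymptotics of the scattering moments of orders at most $n$ along the critical
coupling determine exactly $\beta$ and the first $n$ coefficients, up to two signs and a
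scale factor. In that case the moments of all orders and the variance determine $A$ up to
reflections and an additive constant.
\end{abstract}

\begin{keyword}
long-range dependence; subordinated Gaussian processes; scattering transform;
multiple scaling limits; Hermite coefficients; identifiability.
\MSC[2020] Primary 60F05, 60G10, 60H07; Secondary 42C40, 62M15.
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

The scattering transform (ST) of Mallat \cite{Mallat} is used to extract features from
audio \cite{Anden}, heart rate records \cite{Chudacek}, and financial and turbulence data
\cite{Bruna}. For a mother wavelet $\psi$ and $\psi_j=2^{-j}\psi(2^{-j}\cdot)$, the $n$-th
order ST of a signal $X$ is
\begin{equation*}
U[j_1,\dots,j_n]X=\big|\cdots\big||X\star\psi_{j_1}|\star\psi_{j_2}\big|\cdots\star\psi_{j_n}\big|.
\end{equation*}
For a stationary process $X$, the expectations of these processes are its scattering
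moments. They are meant to describe how $X$ differs from a Gaussian process. This raises
the question of which non-Gaussian information each layer extracts.

Limit theorems for the second-order ST were proved in \cite{Bruna} for fractional Brownian
motions and in \cite{LSWclt} for stationary Gaussian processes. Higher orders were treated
in \cite{LSWhigh} for Gaussian inputs, with the square in place of the modulus and with
only the last scale diverging. Inputs in the second Wiener chaos are considered in
\cite{Liu}, Poisson inputs in \cite{Bruna,Perlmutter}, and general filters in
\cite{Czaja}.

The work closest to ours is that of Liu, Sheu and Wu \cite{LSW}. Motivated by
electroencephalograms, they considered $X=A(G)$, where $G$ is Gaussian with a spectral
singularity $|\lambda|^{\beta-1}$ and $A$ has Hermite coefficients $C_{A,q}$ with
$C_{A,1}\neq0$. Under an additional hypothesis supported by simulations, they found the
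limit of $U[j_1,j_2]X$ when both scales diverge and $j_2/j_1$ stays in a compact subset of
$(1,1/(1-\beta))$. That limit depends on $A$ only through $|C_{A,1}|$. This agrees with the
reduction principle \cite{Taqqu,DM}, by which long averages of $X$ retain a single Hermite
coefficient. For the scalogram, a competition between Hermite coefficients, governed by a
critical exponent, is described in \cite{CRT}.

In this paper we show that a deep ST can retain all the Hermite coefficients, even though
every one of its scales diverges. We assume that $A$ has Hermite rank one and is locally
Lipschitz with a derivative of at most exponential growth, that the spectral density of
$G$ is $|\lambda|^{\beta-1}$ times a smooth factor, and that $\psi$ is a real or analytic
Schwartz function (Assumptions \ref{as:A}--\ref{as:psi}). These regularity conditions are
more restrictive than those in \cite{LSW}, but no unproved hypothesis is used. The ratios
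$j_k/j_{k-1}$ stay bounded away from $1$ and $\infty$. Call the $k$-th layer subcritical,
critical or supercritical if $(1-\beta)j_k-j_{k-1}$ tends to $-\infty$, stays bounded, or
tends to $+\infty$, respectively.

Theorem \ref{thm:limit} gives the limit of the $n$-th order ST for every $n$ and every
combination of these regimes. It requires a nondegeneracy condition, which is automatic
unless an inner layer is supercritical. For example, if layers $2,\dots,n$ are
supercritical and $C_{A,1}\cdots C_{A,n}\neq0$, then
\begin{equation}\label{eq:introsuper}
2^{\beta(j_1+\dots+j_n)/2}\,U[j_1,\dots,j_n]X(2^{j_n}\cdot)
\overset{d}{\Rightarrow}c_n\,|C_{A,n}|\,|Z(\cdot)|
\end{equation}
in the sense of finite dimensional distributions, where the Gaussian process $Z$ and the
constant $c_n>0$ do not depend on $A$.

The relative signs of the coefficients become visible at critical layers, that is, on the
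boundary of the region studied in \cite{LSW}. Suppose that $C_{A,2}\neq0$. Theorem
\ref{thm:depth} shows that the critical asymptotics of the scattering moments of orders at
most $n$ encode exactly $\beta$ and $C_{A,1},\dots,C_{A,n}$, up to two signs and a scale
factor. By Theorem \ref{thm:law}, all orders together with the variance determine the
marginal law of $X$ up to reflection and translation. For monotone $A$, all orders together
with the covariance function determine the law of the whole process in the same sense.

The mechanism can be described informally. The components of $G$ that are slower than
$2^{j_k}$ act on the $k$-th layer like a constant shift $h$ of $G$. Let $F_k(h)$ be the
mean output of this layer under the shift. The next wavelet sees a central limit
fluctuation plus a linear response proportional to $F_k'(h)$. At a supercritical layer the
response dominates, so $F_{k+1}$ is proportional to $|F_k'|$. Thus each such layer
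differentiates once. For a single nonlinearity, derivatives of a shifted mean are a familiar
tool in the theory of long memory \cite{HoHsing,BaiTaqqu}.

The difficulty is that the $n$-th layer involves $n-k$ derivatives of the mean of the
$k$-th layer, whereas the modulus has only one derivative. We prove by induction that the
joint moments of each layer are smooth in $h$, with bounds that are almost uniform in the
scales. The proof uses a finite range decomposition of $G$ (compare \cite{Bauerschmidt})
and a conditional Cram\'er condition in the spirit of G\"otze and Hipp \cite{GH}, which we
derive from the Gaussian Poincar\'e inequality.

Section \ref{sec:pre} introduces the model, the recursion and the tools. Section
\ref{sec:main} states three propositions and the resulting theorems. The remaining proofs
are in Section \ref{sec:proofs}, except those of the lemmas, which are in the appendix.
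Table \ref{tab} collects the main symbols.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
{\bf Symbol} & {\bf Description}\\
\midrule
$m$, $m_q$ & Shifted mean of $X$ and its derivatives at $0$\\
$\nu_k$, $\theta_k$ & Normalization and coupling angle of the $k$-th layer\\
$V$, $Z$ & Wavelet transforms of a white noise and of a fractional noise\\
$P_k$, $Q_k$, $F_k$ & Weights of $V$ and $Z$, and mean modulus, in the $k$-th layer\\
$L$, $L_k$ & $2^{j_1}$ and $2^{j_k}$\\
$Y\prec y$ & $\|Y\|_p=O(L^{\varepsilon}y)$ for all $p<\infty$ and $\varepsilon>0$\\
$\E_\Lambda$ & Expectation over the noise at scales at most $\Lambda$\\
$U_k^h$ & Normalized and localized $k$-th order ST under the shift $h$\\
\bottomrule
\end{tabular}
\caption{Main symbols}\label{tab}
\end{table}

\section{Preliminaries}\label{sec:pre}

\subsection{Subordinated Gaussian processes}

Write $\hat u(\lambda)=\int e^{-\ii\lambda t}u(t)dt$. The input is $X(t)=A(G(t))$, where
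$G$ is a centered stationary Gaussian process with variance one and covariance
$\int e^{\ii\lambda t}f_G(\lambda)d\lambda$. The Hermite coefficients of $A$ are
$C_{A,q}=\E[A(G(0))H_q(G(0))]/\sqrt{q!}$.

\begin{Assumption}\label{as:A}
The function $A:\R\to\R$ is locally Lipschitz, $|A'(x)|\le Ce^{C|x|}$ almost everywhere,
and $C_{A,1}\neq0$.
\end{Assumption}

\begin{Assumption}\label{as:G}
We have $f_G(\lambda)=|\hat w(\lambda)|^2|\lambda|^{\beta-1}$, where $\beta\in(0,1)$ and
$w$ is a real function with $\hat w(0)>0$ and $(1+|t|)^Nw\in L^2(\R)$ for all $N$.
\end{Assumption}

Assumption \ref{as:G} covers fractional Gaussian noise, for which $w$ is a multiple of
$1_{[0,1]}$, and fractional Ornstein--Uhlenbeck processes with long memory. Define
\begin{equation}\label{eq:m}
m(h)=\E A\big(G(0)+\hat w(0)h\big),\qquad
m_q=m^{(q)}(0)=\sqrt{q!}\,\hat w(0)^q\,C_{A,q}.
\end{equation}
The formula for $m_q$ follows from $\E H_q(G(0)+x)=x^q$.

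\subsection{Scattering transform and coupling of the scales}

\begin{Assumption}\label{as:psi}
The wavelet $\psi$ is a nonzero Schwartz function with $\int\psi=0$. It is either
real-valued or analytic, the latter meaning that $\hat\psi=0$ on $(-\infty,0]$.
\end{Assumption}

Fix $n\ge1$. A sequence of integer vectors $(j_1,\dots,j_n)$ is \emph{admissible} if
$j_1\to\infty$ and
\begin{equation*}
1<\liminf\frac{j_k}{j_{k-1}}\le\limsup\frac{j_k}{j_{k-1}}<\infty,\qquad 2\le k\le n.
\end{equation*}
Put $\nu_1=2^{-\beta j_1/2}$. For $k\ge2$, define $\nu_k>0$ and $\theta_k\in(0,\pi/2)$ by
\begin{equation}\label{eq:angle}
\nu_k\cos\theta_k=2^{-(j_k-j_{k-1})/2},\qquad \nu_k\sin\theta_k=2^{-\beta j_k/2}.
\end{equation}
Then $\tan^2\theta_k=2^{(1-\beta)j_k-j_{k-1}}$. So $\theta_k\to0$ at a subcritical layer
and $\theta_k\to\pi/2$ at a supercritical layer.

Let $V$ and $Z$ be the convolutions with $\psi$ of two independent real Gaussian noises
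with spectral densities $1/(2\pi)$ and $|\lambda|^{\beta-1}$, respectively. For
$x,y\in\R$, let $Y=xV+yZ$ and
\begin{equation*}
\mu(x,y)=\E|Y(0)|,\qquad
\kappa(x,y)=\Big(\int_\R\Cov\big(|Y(0)|,|Y(t)|\big)dt\Big)^{1/2}.
\end{equation*}
Since $Y(0)$ is a real or a circular complex Gaussian variable,
\begin{equation}\label{eq:mu}
\mu(x,y)^2=\mu(1,0)^2x^2+\mu(0,1)^2y^2 .
\end{equation}
Both $\mu$ and $\kappa$ are even in each variable and positively homogeneous of degree one.

\begin{Lemma}\label{lem:kappa}
We have $0\le\Cov(|Y(0)|,|Y(t)|)\le C(x^2+y^2)/(1+t^2)$. The function $\kappa$ is positive
and $C^\infty$ on $\R^2\setminus\{0\}$.
\end{Lemma}

For $\theta=(\theta_2,\dots,\theta_n)\in[0,\pi/2]^{n-1}$, define functions of $h$ near $0$
by $P_1=0$, $Q_1=m'$ and
\begin{equation}\label{eq:rec}
F_k=\mu(P_k,Q_k),\qquad
P_{k+1}=\cos\theta_{k+1}\;\kappa(P_k,Q_k),\qquad
Q_{k+1}=\sin\theta_{k+1}\;\frac{dF_k}{dh}.
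\end{equation}
We call $\theta$ \emph{nondegenerate} if, successively, $F_k(0)>0$ for $1\le k\le n-1$. By
Lemma \ref{lem:kappa}, the functions $P_k,Q_k$ with $k\le n$ are then jointly smooth in $h$
and the angles near $(0,\theta)$. Since $m_1\ne0$, every $\theta$ with
$\theta_2,\dots,\theta_{n-1}<\pi/2$ is nondegenerate.

\begin{Example}
Let $n=3$, $\theta_2<\pi/2$ and $\theta_3=\pi/2$. With
$\alpha_1=\mu(1,0)\kappa(0,1)\cos\theta_2$ and $\alpha_2=\mu(0,1)^2\sin\theta_2$, we get
$P_3=0$ and
\begin{equation*}
Q_3(0)=\frac{m_2\,(\alpha_1^2m_1+\alpha_2^2m_3)}{(\alpha_1^2m_1^2+\alpha_2^2m_2^2)^{1/2}}.
\end{equation*}
So if $m_2\ne0$, a critical second layer makes the sign of $C_{A,1}C_{A,3}$ visible.
\end{Example}

\subsection{A local approximation of the ST of $X$}\label{sec:local}

Fix an admissible sequence and put $L_0=1$, $L_k=2^{j_k}$ and $L=L_1$. All estimates are
for large $L$, and $c,C$ denote positive constants that may change from line to line.
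Admissibility gives $L_k/L_{k-1}\ge L^c$ and $L_n\le L^C$.

We adapt a notation from \cite{EKY}. Let $Y$ be a scalar or Hilbert space valued random
variable depending on $L$ and on other parameters, and let $y>0$ be deterministic. We write
$Y\prec y$, or $Y=O_\prec(y)$, if $\|Y\|_p\le C_{p,\varepsilon}L^\varepsilon y$ for all
$p<\infty$ and $\varepsilon>0$, uniformly in the other parameters. Such bounds can be
multiplied, conditioned and integrated. We call $Y$ \emph{negligible} if $Y\prec L^{-N}$ for
all $N$, and an event \emph{overwhelming} if its complement has negligible probability.

Let $B$ be an isonormal Gaussian process on $\HH=L^2(\R\times(0,\infty),ds\,dr)$, whose
norm is written $\|\cdot\|$. Take an even, nonnegative, nonzero
$\varphi\in C_c^\infty(-1,1)$. For $u\in L^1\cap L^2$, set
\begin{equation*}
\varphi_{s,r}(t)=r^{-1-\beta/2}\varphi\Big(\frac{t-s}{r}\Big),\qquad
\K u(s,r)=\int u(t)\varphi_{s,r}(t)dt,\qquad \eta(u)=B(\K u).
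\end{equation*}
By Plancherel's identity, $\|1_{r\le\ell}\K u\|^2=\int|\hat u|^2f_{\le\ell}$, where
\begin{equation}\label{eq:fl}
f_{\le\ell}(\lambda)=\frac1{2\pi}\int_0^\ell r^{-\beta}|\hat\varphi(r\lambda)|^2dr,\qquad
c\min(\ell,|\lambda|^{-1})^{1-\beta}\le f_{\le\ell}(\lambda)\le C\ell^{1-\beta}.
\end{equation}
We normalize $\varphi$ so that $f_{\le\infty}(\lambda)=|\lambda|^{\beta-1}$. We may then
take $G(t)=\eta(w(t-\cdot))$.

Let $\E_\Lambda$ be the conditional expectation given the restriction of $B$ to
$\{r>\Lambda\}$, and let $D$ be the Malliavin derivative. Thus
$D_{s,r}\E_\Lambda=1_{r>\Lambda}\E_\Lambda D_{s,r}$. We use the Cameron--Martin formula,
hypercontractivity, and the Poincar\'e inequality $\|Y-\E Y\|_p\le C_p\|DY\|_p$, in which
$C_2=1$; see \cite{Nualart}.

A set $J\subset\R$ is \emph{$\ell$-small} if it is a union of $O_\prec(1)$ intervals of
length $\ell$. A random variable $\Phi$ is \emph{$\ell$-local} if it is a measurable
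function of $\{\eta(u):u\in L^2(J)\}$ for such a set $J$. We write $\Phi^h$ for the same
function evaluated at $\eta(u)+h\int u$. The shift $h$ ranges over a compact interval $I$
around $0$, which is fixed in Section \ref{sec:main}.

\begin{Lemma}\label{lem:local}
Let $J$ be $\ell$-small, and let $\Phi$ be $\ell$-local with $\Phi^h\prec1$.

\noindent\textup{(a)} For $v\in C^1(\R)$ there is $\mathfrak v\in\HH$, supported in
$\{r\le\ell\}$, such that $\langle\K u,\mathfrak v\rangle=\int uv$ for all $u\in L^2(J)$
and
\begin{equation*}
\|\mathfrak v\|\prec\ell^{\beta/2}\sup_{\operatorname{dist}(t,J)\le\ell}\big(|v(t)|+\ell|v'(t)|\big).
\end{equation*}

\noindent\textup{(b)} The map $h\mapsto\E_\ell\Phi^h$ is smooth in every $L^p$, and
$\partial_h^q\E_\ell\Phi^h\prec\ell^{q\beta/2}$ for each $q\ge0$.

\noindent\textup{(c)} If $\Lambda=\ell L^\delta$ with $\delta>0$ fixed, then
$D^q\E_\Lambda\Phi^h\prec L^{-q\delta\beta/2}$ for each $q\ge0$.
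\end{Lemma}

Call a family $Y^h$ \emph{$h$-tame} if $\partial_h^qY^h\prec L^C$ for all $q\ge0$, and
\emph{$D$-tame} if $D^qY^h\prec L^{C-cq}$ for all $q\ge0$. In both cases the exponents $C$
and $c$ must not depend on $q$. By the Leibniz rule, both classes are closed under sums and
products.

\begin{Lemma}\label{lem:tame}
Suppose that $Y^h\prec y$, where $y\ge L^{-C}$ does not depend on $h$. If $Y^h$ is
$h$-tame, then $\partial_h^qY^h\prec y$ for each $q$. If $Y^h$ is $D$-tame, then
$D^qY^h\prec y$ for each $q$.
\end{Lemma}

We now make the ST local. Let $g$ be a family of Schwartz functions with integral zero, each
of whose seminorms is $O_\prec(1)$. Cut $g$ off smoothly to $[-T,T]$ with $T=L^{1/N}$, and
restore the zero integral with a multiple of a fixed bump function. For fixed $N$, every
seminorm of the error is negligible. This remains true if $N\to\infty$ slowly enough, and
then $T\prec1$. We denote the result by $g^\circ$. In the same way we obtain $\psi^\circ$
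and $w^\circ=w1_{[-T,T]}$, with a common $T\prec1$ and with $w-w^\circ$ negligible in
$L^1\cap L^2$. Define
\begin{equation*}
U_0^h(t)=A\Big(\eta(w^\circ(t-\cdot))+h\int w^\circ\Big),\qquad
U_k^h=\nu_k^{-1}\big|U_{k-1}^h\star\psi^\circ_{j_k}\big|.
\end{equation*}
Assumption \ref{as:A}, Minkowski's inequality and $\nu_k^{-1}\le L^C$ show that
\begin{equation}\label{eq:trunc}
U_n^0(t)-(\nu_1\cdots\nu_n)^{-1}U[j_1,\dots,j_n]X(t)
\quad\text{and}\quad \E U_0^h(t)-m(h)\quad\text{are negligible.}
\end{equation}

The variable $U_k^0(t)$ is $L_k$-local with $J=\{t':|t'-t|\le(k+1)TL_k\}$, and $U_k^h(t)$
is its shift. By the chain rule, $DU_k^h(t)=\K u_{k,t}$ for a random function
$u_{k,t}\in L^2(J)$. Here $u_{0,t}=A'(\cdots)w^\circ(t-\cdot)$ and
\begin{equation}\label{eq:chain}
u_{k,t}=\nu_k^{-1}\operatorname{Re}\Big(\bar z\int\psi^\circ_{j_k}(t-t')u_{k-1,t'}dt'\Big),
\end{equation}
where $z$ is the phase of $U_{k-1}^h\star\psi^\circ_{j_k}(t)$, taken to be $0$ if this
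number vanishes. The variable $\dot U_k^h(t)=\int u_{k,t}$ is also the shift of an
$L_k$-local variable with the same $J$. Take $\mathfrak v$ from Lemma \ref{lem:local}(a)
with $v=1$. The Cameron--Martin formula and Gaussian integration by parts give, for
$\Lambda\ge L_k$,
\begin{equation}\label{eq:dot}
\partial_h\E_\Lambda U_k^h(t)=\E_\Lambda\big[U_k^h(t)B(\mathfrak v)\big]
=\E_\Lambda\langle DU_k^h(t),\mathfrak v\rangle=\E_\Lambda\dot U_k^h(t).
\end{equation}

\section{Main Results}\label{sec:main}

In Propositions \ref{prop:mean}--\ref{prop:step}, Assumptions \ref{as:A}--\ref{as:psi} hold
and the angles \eqref{eq:angle} of an admissible sequence converge to a nondegenerate
vector. The functions $P_k,Q_k,F_k$ are computed with the current angles, and $F_0=m$.
Choose $I$ so small that, for large $L$, all $P_k,Q_k$ with $k\le n$ are bounded in every
$C^q(I)$, and $|m'|,F_1,\dots,F_{n-1}\ge c$ on $I$.

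We propagate three properties through the layers. They are required for each $d\ge1$ and
$q\ge0$, uniformly in $h\in I$ and in all time variables.
\begin{itemize}
\item[$(\mathrm B_k)$] $U_k^h(t)$, $\dot U_k^h(t)$ and $DU_k^h(t)$ are $O_\prec(1)$.
\item[$(\mathrm S_k)$] $\partial_h^q\,\E_{L_k}\prod_{i=1}^dU_k^h(t_i)\prec1$.
\item[$(\mathrm G_k)$] For some $c>0$, which may depend on $k$ and $d$,
\begin{equation*}
\E\prod_{i=1}^dU_k^h(L_kt_i)-\E\prod_{i=1}^d\big|P_k(h)V(t_i)+Q_k(h)Z(t_i)\big|\prec L^{-c}.
\end{equation*}
\end{itemize}
By $(\mathrm G_0)$ we mean only that $\E U_0^h(t)-m(h)\prec L^{-1}$. For $k=0$ the three
properties follow from Assumption \ref{as:A}, Lemma \ref{lem:local}(b) with $\ell=1$, and
\eqref{eq:trunc}.

Suppose that they hold for some $k\le n-1$. Write $U=U_k^h$, $M(h)=\E U(t)$,
$\nu=\nu_{k+1}$ and
\begin{equation*}
\ell=L_k,\qquad \bar\ell=L_{k+1},\qquad R=\bar\ell/\ell,\qquad
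a=R^{-1/2}/\nu,\qquad b=\bar\ell^{-\beta/2}/\nu .
\end{equation*}
Thus $(a,b)=(\cos\theta_{k+1},\sin\theta_{k+1})$ for $k\ge1$, and
$(a,b)=(L^{-(1-\beta)/2},1)$ for $k=0$. Let $c_*$ be an exponent for which $(\mathrm G_k)$
holds with $d\le2$. We condition at the intermediate scale $\Lambda=\ell L^\delta$, where
$\delta>0$ is any fixed number with
\begin{equation}\label{eq:delta}
L^{100\delta}\le\min\big(R^\beta,L^\beta,L^{1-\beta},L^{c_*}\big).
\end{equation}

A \emph{test function} is a real $g\in C^1$, supported in a $1$-small set, with $\int g=0$
and $\sup|g|+\sup|g'|\prec1$. Put $\bar g=\bar\ell^{-1}g(\cdot/\bar\ell)$ and
\begin{equation*}
S=S(g)=\frac1\nu\int\bar g\,U,\qquad \dot S=\frac1\nu\int\bar g\,\dot U,\qquad
\M=\E_\Lambda S,\qquad \zeta=\bar\ell^{\beta/2}B(1_{r>\Lambda}\K\bar g).
\end{equation*}
Extending $S$ linearly to complex $g$, we have
$U_{k+1}^h(\bar\ell t)=|S(\psi^\circ(t-\cdot))|$. Let $K_q$ be the $q$-th cumulant of $S$
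under $\E_\Lambda$, and let $\bar K=\E K_2$. The first proposition identifies the linear
response and the variance of the central limit fluctuation.

\begin{Proposition}\label{prop:mean}
For every test function $g$ and each $q\ge0$, the following hold.

\noindent\textup{(a)} $\M=bM'(h)\zeta+\mathcal R$ with
$D^q\mathcal R\prec L^{-\delta\beta/2}$. Moreover, $\partial_h^q\M\prec1$ and
$bM'-Q_{k+1}\prec L^{-c}$.

\noindent\textup{(b)} $S$, $\dot S$ and $DS$ are $O_\prec(1)$.

\noindent\textup{(c)} $K_2-\bar K\prec a^2L^\delta R^{-\beta/2}$ and
$\bar K-P_{k+1}^2\|g\|_{L^2}^2\prec L^{-c}$. If $\|g\|_{L^2}\ge1/2$, then $\bar K\ge ca^2$.
\end{Proposition}

To pass smoothness in $h$ through the modulus, we need the characteristic function of $S$
at all frequencies, with an error smaller than any power of $L$.

\begin{Proposition}\label{prop:char}
Let $g$ be a test function.

\noindent\textup{(a)} For each $N$ and for $a|\xi|\le L^{7\delta}$, there is a random
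variable $\Pi$ such that
\begin{equation*}
\E_\Lambda e^{\ii\xi S}=e^{\ii\xi\M-\bar K\xi^2/2}\,\Pi+O_\prec(L^{-N}),
\end{equation*}
$\Pi-1\prec R^{-\beta/5}$, and $\partial_h^q\Pi\prec1$ and $D^q\Pi\prec1$ for each $q$.

\noindent\textup{(b)} If $k+1\le n-1$ and $\|g\|_{L^2}\ge1/2$, then for each
$\varepsilon>0$ the variable $\E_{\bar\ell}\,e^{\ii\xi S}$ is negligible, uniformly in
$|\xi|\ge L^\varepsilon$.
\end{Proposition}

\begin{Proposition}\label{prop:step}
Properties $(\mathrm B_{k+1})$ and $(\mathrm G_{k+1})$ hold. If $k+1\le n-1$, then
$(\mathrm S_{k+1})$ holds too.
\end{Proposition}

By induction we obtain $(\mathrm G_n)$. The moduli of the coordinates of a Gaussian vector
have a joint law that is determined by its moments. Hence $(\mathrm G_n)$ at $h=0$ and
\eqref{eq:trunc} prove the following theorem.

\begin{Theorem}\label{thm:limit}
Let Assumptions \ref{as:A}--\ref{as:psi} hold and let $n\ge1$. Consider an admissible
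sequence whose angles converge to a nondegenerate $\theta^*\in[0,\pi/2]^{n-1}$;
nondegeneracy is automatic if $\theta_2^*,\dots,\theta_{n-1}^*<\pi/2$. Then
\begin{equation*}
\frac{U[j_1,\dots,j_n]X(2^{j_n}\cdot)}{\nu_1\cdots\nu_n}
\overset{d}{\Rightarrow}\big|P_n(0)V(\cdot)+Q_n(0)Z(\cdot)\big|
\end{equation*}
in the sense of finite dimensional distributions, where $P_n,Q_n$ are given by
\eqref{eq:rec} at $\theta^*$. All joint moments converge. In particular,
\begin{equation}\label{eq:moment}
(\nu_1\cdots\nu_n)^{-1}\,\E\,U[j_1,\dots,j_n]X(t)\to F_n(0).
\end{equation}
If $P_n,Q_n$ are computed with the current angles instead, the error in each joint moment
is $O(2^{-cj_1})$ for some $c>0$.
\end{Theorem}

For $n=2$, $\theta_2^*=0$ and real $\psi$, this is the limit in \cite[Theorem 1]{LSW}. When
all limiting angles are $0$ or $\pi/2$, the recursion either multiplies $F_k$ by a constant
or replaces it by a multiple of $|F_k'|$. This gives the next statement.

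\begin{Corollary}\label{cor}
Let Assumptions \ref{as:A}--\ref{as:psi} hold and let $n\ge2$. Consider an admissible
sequence in which $d$ of the layers $2,\dots,n$ are supercritical and the others are
subcritical, and suppose that $C_{A,1}\cdots C_{A,d+1}\neq0$. Then the limit is
$\gamma|m_{d+1}||Z|$ if the last layer is supercritical and $\gamma|m_{d+1}||V|$ otherwise.
The constant $\gamma>0$ depends only on $\psi$, $\beta$ and the pattern of regimes. In
particular, \eqref{eq:introsuper} holds with $c_n=\sqrt{n!}\,\hat w(0)^n\mu(0,1)^{n-1}$.
\end{Corollary}

We turn to the information carried by critical layers. Let $\tilde X=\tilde A(\tilde G)$ be
a second process satisfying Assumptions \ref{as:A} and \ref{as:G}, with its own
$\tilde\beta$, $\tilde w$ and $\tilde m_q$. We say that $\tilde X$ \emph{matches $X$ to
depth $n$} if, for every $k\le n$,
\begin{equation*}
\frac{\E\,U[j_1,\dots,j_k]\tilde X(0)}{\E\,U[j_1,\dots,j_k]X(0)}\to1
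\end{equation*}
along every sequence with $j_1\to\infty$ and $(1-\beta)j_i-j_{i-1}$ bounded for
$2\le i\le k$.

\begin{Theorem}\label{thm:depth}
Let $X$ and $\tilde X$ satisfy Assumptions \ref{as:A} and \ref{as:G}, let $\psi$ satisfy
Assumption \ref{as:psi}, and suppose that $C_{A,2}\neq0$. Then $\tilde X$ matches $X$ to
depth $n$ if and only if $\tilde\beta=\beta$ and there are signs
$\epsilon_0,\epsilon_1\in\{\pm1\}$ such that
\begin{equation}\label{eq:signs}
\tilde m_q=\epsilon_0\epsilon_1^q\,m_q,\qquad q=1,\dots,n.
\end{equation}
\end{Theorem}

No condition is imposed here on $C_{A,q}$ for $q\ge3$. Each additional layer reveals
exactly one more coefficient.

\begin{Theorem}\label{thm:law}
Under the hypotheses of Theorem \ref{thm:depth}, suppose that $\tilde X$ matches $X$ to
every depth and has the same variance. Then $\tilde A(x)=\epsilon_0A(\epsilon_1x)+c_0$ for
some signs $\epsilon_0,\epsilon_1$ and some $c_0\in\R$. If, in addition, $A$ is monotone
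and the two processes have the same covariance function, then $\tilde X$ has the same law
as $\epsilon_0X+c_0$.
\end{Theorem}

\begin{Remark}
Scattering moments are unchanged by $X\mapsto\pm X+c_0$, so these ambiguities are
unavoidable. The condition $C_{A,2}\ne0$ holds, for instance, for every convex $A$ that is
not affine, and it cannot be dropped. Indeed, let $m_2=0$ and let all angles be less than
$\pi/2$. Since $\mu$ and $\kappa$ are even in $y$, induction in \eqref{eq:rec} gives
$Q_k(0)=P_k'(0)=0$ for all $k\ge2$. So $X$ matches the Gaussian process $C_{A,1}G$ to every
depth. We do not treat degenerate angle vectors, higher Hermite ranks, or wavelets of finite
smoothness.
\end{Remark}

\section{Proofs of Propositions \ref{prop:mean}--\ref{prop:step} and Theorems
\ref{thm:depth}--\ref{thm:law}}\label{sec:proofs}

Put $\ell^+=(k+1)T\ell\prec\ell$ and $\Lambda^+=2(\Lambda+\ell^+)\prec\Lambda$. The
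variables $U(t)$ and $\dot U(t)$ depend on $B$ only through its restriction to
$\{|s-t|\le r+\ell^+\}$. Partition $\R$ into consecutive intervals $J_i$ of length
$\Lambda^+$, and call $J_i\times(0,\Lambda]$ the $i$-th \emph{box}. Under $\E_\Lambda$, the
noises in different boxes are independent, and each $U(t)$ depends on at most two adjacent
boxes. We have
\begin{equation}\label{eq:blocks}
S-\M=\sum_iX_i,\qquad
X_i=\frac1\nu\int_{J_i}\bar g\,(U-\E_\Lambda U)\prec\frac{\Lambda}{\nu\bar\ell}=aL^\delta R^{-1/2}.
\end{equation}
Under $\E_\Lambda$, the $X_i$ are centered and $1$-dependent. The number of nonzero $X_i$
and the number of boxes on which $S$ depends are $O_\prec(RL^{-\delta})$, hence at most $R$.

The conditional moment $\E_\Lambda S^d$ is an integral of $\E_\Lambda\prod_{i\le d}U(t_i)$
against a signed measure of total variation at most $L^{Cd}$. It is $h$-tame by
$(\mathrm S_k)$ and $D$-tame by Lemma \ref{lem:local}(c). Therefore
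\begin{equation}\label{eq:tame}
\M,\ \bar K\ \text{and each}\ K_q\ \text{are both $h$-tame and $D$-tame.}
\end{equation}

\subsection{Proof of Proposition \ref{prop:mean}}

Apply Lemma \ref{lem:local}(a) to $v=\varphi_{s,r}-\varphi_{s,r}(t)$ and
$J=[t-\ell^+,t+\ell^+]$. Near $J$ we have $|v|+\ell|v'|\prec\ell r^{-2-\beta/2}$. Also,
$\int u_{k,t}v=\langle DU(t),\mathfrak v\rangle$. So $(\mathrm B_k)$ gives
\begin{equation}\label{eq:slow}
D_{s,r}U(t)=\varphi_{s,r}(t)\dot U(t)+O_\prec\big(e_{s,r}(t)\big),\qquad
e_{s,r}(t)=\frac{\ell^{1+\beta/2}}{r^{2+\beta/2}}\,1_{|s-t|\le r+\ell^+}.
\end{equation}
Since $\|\K u\|\le C(\|u\|_{L^1}+\|u\|_{L^2})$, scaling yields
\begin{equation}\label{eq:norm1}
\Big\|\int|\bar g(t)|\varphi_{s,r}(t)dt\Big\|=\bar\ell^{-\beta/2}\big\|\K|g|\big\|\prec b\nu .
\end{equation}
Young's inequality in $s$, with $\|\bar g\|_{L^2}^2\prec1/\bar\ell$, yields
\begin{equation}\label{eq:norm2}
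\Big\|1_{r>\Lambda}\int|\bar g(t)|e_{s,r}(t)dt\Big\|^2
\prec\frac{\ell^{2+\beta}}{\bar\ell}\int_\Lambda^\infty\frac{dr}{r^{2+\beta}}
\le a^2\nu^2L^{-\delta}.
\end{equation}
By Minkowski's inequality, a bound $O_\prec(y(s,r))$ that is uniform in $(s,r)$ implies the
bound $O_\prec(\|y\|)$ in $\HH$. We use this repeatedly.

\medskip
\noindent{\it Proof of (a).} We have $\E\mathcal R=0$ because $\int g=0$. By
\eqref{eq:dot}, $M'=\E\dot U(t)$. Lemma \ref{lem:local}(c) and the Poincar\'e inequality
give $\E_\Lambda\dot U(t)-M'\prec L^{-\delta\beta/2}$. The derivative $D_{s,r}\mathcal R$
vanishes for $r\le\Lambda$, and for $r>\Lambda$ it equals
\begin{equation*}
\frac1\nu\int\bar g(t)\Big[\varphi_{s,r}(t)\big(\E_\Lambda\dot U(t)-M'\big)+O_\prec\big(e_{s,r}(t)\big)\Big]dt .
\end{equation*}
By \eqref{eq:norm1}, \eqref{eq:norm2} and the Poincar\'e inequality,
$\mathcal R\prec L^{-\delta\beta/2}$. Since $\mathcal R$ is $D$-tame, Lemma \ref{lem:tame}
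gives the same bound for $D^q\mathcal R$. As $\zeta\prec1$, we get $\M\prec1$, and then
$\partial_h^q\M\prec1$ by \eqref{eq:tame} and Lemma \ref{lem:tame}. Finally, $M-F_k$ is
$h$-tame by $(\mathrm S_k)$ and is $O_\prec(L^{-c_*})$ by $(\mathrm G_k)$. Hence
$M'-F_k'\prec L^{-c_*}$, and $Q_{k+1}=bF_k'$.

\medskip
\noindent{\it Proof of (b).} Apply the Marcinkiewicz--Zygmund inequality under $\E_\Lambda$
to the even and to the odd terms of \eqref{eq:blocks}. This gives
$S-\M\prec aL^{\delta/2}$. The same argument and \eqref{eq:dot} give
$\dot S-\partial_h\M\prec aL^{\delta/2}$. By \eqref{eq:slow}--\eqref{eq:norm2},
$1_{r>\Lambda}DS\prec1$. For $r\le\Lambda$, $D_{s,r}U(t)$ vanishes unless
$|s-t|\le\Lambda^+/2$. So the Cauchy--Schwarz inequality in $t$ gives
\begin{equation*}
\|1_{r\le\Lambda}DS\|^2\le\frac{\Lambda^+}{\nu^2}\int\bar g(t)^2\|DU(t)\|^2dt\prec a^2L^\delta .
\end{equation*}
Thus $S$, $\dot S$ and $DS$ are $O_\prec(L^{\delta/2})$. They do not depend on $\delta$,
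which can be taken arbitrarily small. This proves (b).

\medskip
\noindent{\it Proof of (c).} With $\Cov_\Lambda$ the covariance under $\E_\Lambda$,
\begin{equation*}
K_2=\frac1{\nu^2}\iint_{|t-t'|\le\Lambda^+}\bar g(t)\bar g(t')\Cov_\Lambda\big(U(t),U(t')\big)\,dt\,dt'.
\end{equation*}
Differentiate, and use \eqref{eq:slow} and $\Lambda/(\nu^2\bar\ell)=a^2L^\delta$. For
$r>\Lambda$ we obtain
\begin{equation*}
D_{s,r}K_2\prec a^2L^\delta\int|\bar g(t)|\big(\varphi_{s,r}(t)+e_{s,r}(t)\big)dt .
\end{equation*}
Both $a\nu$ and $b\nu$ are at most $R^{-\beta/2}$. The first claim follows from
\eqref{eq:norm1}, \eqref{eq:norm2} and the Poincar\'e inequality.

Let $\rho(t)=\E\Cov_\Lambda(U(0),U(t))$ and $\Sigma=\ell^{-1}\int\rho$. The function $\rho$
is $O_\prec(1)$ and vanishes for $|t|>\Lambda^+$. Hence
\begin{equation*}
\bar K=\frac{a^2}{\ell}\int\rho(t)\int g(x)g(x+t/\bar\ell)\,dx\,dt
=a^2\Big(\Sigma\|g\|_{L^2}^2+O_\prec(L^{2\delta}/R)\Big).
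\end{equation*}
It remains to show that $\Sigma\ge c$ and $a^2\Sigma-P_{k+1}^2\prec L^{-c}$.

Let $k=0$. Then $P_1=0$ and $a^2\Sigma\prec L^{\delta-(1-\beta)}$. The function $\rho$ is
the covariance of $U-\E_\Lambda U$. The first chaos of this process contributes
$2\pi M'(h)^2f_{\le\Lambda}(0)\ge c$ to $\int\rho$. The other chaoses contribute the
integral of a compactly supported positive definite function, which is nonnegative. So
$\Sigma\ge c$.

Let $k\ge1$, so that $\Lambda\ge L$. By the law of total covariance, the Poincar\'e
inequality and \eqref{eq:slow},
\begin{equation*}
\big|\rho(t)-\Cov(U(0),U(t))\big|\le\Var\E_\Lambda U(0)\prec\Lambda^{-\beta}+L^{-\delta(2+\beta)}.
\end{equation*}
Integrate over $|t|\le\Lambda^+$. Use $(\mathrm G_k)$ on this interval, and use Lemma
\ref{lem:kappa} for the tail of the integral defining $\kappa$. The result is
\begin{equation*}
\Sigma-\kappa(P_k,Q_k)^2\prec L^\delta\big(L^{-\beta}+L^{-2\delta}+L^{-c_*}\big)+L^{-\delta}\prec L^{-\delta}.
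\end{equation*}
Since $\kappa(P_k,Q_k)\ge cF_k\ge c$ and $P_{k+1}=a\kappa(P_k,Q_k)$, the proof is
complete. \qed

\subsection{Proof of Proposition \ref{prop:char}}

Put $x=aL^{2\delta}R^{-1/2}$.

\medskip
\noindent{\it Proof of (a).} We use the following bound from \cite[Chapter 9]{FMN}. If $N_0$
random variables are bounded by $x$ and have a dependency graph of maximal degree at most
$D_0$, then the $q$-th cumulant of their sum is at most
$2^{q-1}q^{q-2}N_0(D_0+1)^{q-1}x^q$ in absolute value.

Let $\tilde S=\sum_iX_i1_{|X_i|\le x}$, with cumulants $\tilde K_q$ under $\E_\Lambda$. By
\eqref{eq:blocks}, $\tilde S=S-\M$ on an overwhelming event. Hence the conditional
characteristic functions of these two variables differ negligibly. Likewise, $\tilde K_1$
and each $\tilde K_q-K_q$ with $q\ge2$ are negligible. The cited bound with $N_0\le R$ and
$D_0=2$, together with \eqref{eq:delta}, gives for all $q\geq 1$
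\begin{equation}\label{eq:cum}
|\tilde K_q\xi^q|/q!\le R\,(6e|\xi|x)^q\le R^{1-2q/5}.
\end{equation}
So the cumulant series converges on the complex disc of radius $|\xi|$. By analyticity,
$\E_\Lambda e^{\ii\xi\tilde S}=\exp\sum_{q\ge1}\tilde K_q(\ii\xi)^q/q!$. For a large fixed
$q_0$, set
\begin{equation*}
\mathcal E=-\frac{\xi^2}2(K_2-\bar K)+\sum_{q=3}^{q_0}\frac{K_q(\ii\xi)^q}{q!},\qquad
\Pi=\sum_{q=0}^{q_0}\frac{\mathcal E^q}{q!}.
\end{equation*}
Note that $|\xi|\le L^C$. Proposition \ref{prop:mean}(c) and \eqref{eq:cum} give
$\mathcal E\prec L^{15\delta}R^{-\beta/2}+R^{-1/5}\prec R^{-\beta/5}$. If $q_0$ is large
enough, then on an overwhelming event the cumulant series equals
$-\bar K\xi^2/2+\mathcal E+O(L^{-N})$, and $e^{\mathcal E}=\Pi+O(L^{-N})$. Since
$\bar K\ge0$ and $\Pi\prec1$, this proves the expansion. The bounds on the derivatives of
$\Pi$ follow from \eqref{eq:tame} and Lemma \ref{lem:tame}.

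\medskip
For (b) we need a Cram\'er condition that uses only one derivative.

\begin{Lemma}\label{lem:cramer}
Let $\Delta$ be a Malliavin differentiable functional of a Gaussian noise with a symmetric
law, $\|\Delta\|_2=\sigma$ and $\|D\Delta\|_4\le x$. Then, with an absolute constant $c>0$,
\begin{equation*}
\E(1-\cos\xi\Delta)\ge c\min(1,\xi^2\sigma^2)\,(\sigma/x)^4,\qquad\xi\in\R .
\end{equation*}
\end{Lemma}

\noindent{\it Proof of (b).} We may assume that $\varepsilon\le\delta$. There are three
ranges of $\xi$.

\medskip
\noindent{\bf $\bullet$ The range $a|\xi|\ge L^{7\delta}$.}
Let $\Delta_i$ be the change in $S$ when the noise in the $i$-th box is replaced by an
independent copy. We extend $\E_\Lambda$ to average over the copies. The conditional law of
$\Delta_i$ is symmetric, and $\E_\Lambda\cos\xi\Delta_i\ge0$. Only the $U(t)$ with $t$ in an
interval of length $2\Lambda^+$ are affected by the resampling, so $(\mathrm B_k)$ gives
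$D\Delta_i\prec xL^{-\delta}$. By this and Proposition \ref{prop:mean}(c), there is $c_1>0$
such that the event
\begin{equation*}
K_2\ge c_1a^2,\qquad \E_\Lambda\|D\Delta_i\|^4\le x^4\ \text{ for all } i
\end{equation*}
is overwhelming. It depends only on the noise in $\{r>\Lambda\}$, and we work on it.

Let $\sigma_i^2=\E_\Lambda\Delta_i^2$. The Poincar\'e inequality gives $\sigma_i\le x$. The
Efron--Stein inequality gives $\sum_i\sigma_i^2\ge2K_2\ge2c_1a^2$. At most $R$ terms are
nonzero, so at least $c_1a^2/x^2=c_1RL^{-4\delta}$ indices satisfy
$\sigma_i^2\ge c_1a^2/R$. Keep a set $\mathcal I$ of at least a third of them that lies in
one residue class modulo $3$.

Each $\Delta_i$ depends only on the boxes $i-1,i,i+1$ and on the copy of the $i$-th box. So
the $\Delta_i$ with $i\in\mathcal I$ are conditionally independent. Resampling all the boxes
in $\mathcal I$ changes $S$ by $\sum_{i\in\mathcal I}\Delta_i$. Conditioning on the other
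boxes and using Jensen's inequality and Lemma \ref{lem:cramer}, we get
\begin{equation*}
\big|\E_\Lambda e^{\ii\xi S}\big|^2\le\prod_{i\in\mathcal I}\E_\Lambda\cos\xi\Delta_i
\le\exp\big(-cL^{-12\delta}\min(R,a^2\xi^2)\big)\le\exp(-cL^{2\delta}).
\end{equation*}
Thus $\E_\Lambda e^{\ii\xi S}$ is negligible, and so is $\E_{\bar\ell}\,e^{\ii\xi S}$.

\medskip
\noindent{\bf $\bullet$ The range $L^{\varepsilon/2}\le a|\xi|\le L^{7\delta}$.}
Here (a) applies, and $\bar K\xi^2\ge cL^\varepsilon$ by Proposition \ref{prop:mean}(c).

\medskip
\noindent{\bf $\bullet$ The range $a|\xi|\le L^{\varepsilon/2}$, $|\xi|\ge L^\varepsilon$.}
Now $a\le L^{-\varepsilon/2}$, so $P_{k+1}=O(L^{-\varepsilon/2})$. Since $k+1\le n-1$, we
have $F_{k+1}\ge c$. Hence $|Q_{k+1}|\ge c$, and $|bM'|\ge c$ by Proposition
\ref{prop:mean}(a). By (a), it suffices to show that $\E_{\bar\ell}[e^{\ii\xi\M}\Pi]$ is
negligible.

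Let $\mathfrak e$ be the unit vector in the direction of
$1_{\Lambda<r\le\bar\ell}\K\bar g$, and write $\partial Y=\langle DY,\mathfrak e\rangle$. By
scaling,
\begin{equation*}
\partial\M=\omega+\partial\mathcal R,\qquad
\omega=bM'(h)\,\big\|1_{\Lambda/\bar\ell<r\le1}\K g\big\| .
\end{equation*}
Because $\|g\|_{L^2}\ge1/2$ and $\|g'\|_{L^2}\prec1$, half of the mass of $|\hat g|^2$ lies
in a set $\{|\lambda|\le\lambda_0\}$ with $1\le\lambda_0\prec1$. So \eqref{eq:fl} gives
$\omega^2\ge c\lambda_0^{\beta-1}$ for large $L$, that is, $1/|\omega|\prec1$. As
$\mathfrak e$ is supported in $\{r\le\bar\ell\}$, Gaussian integration by parts applied to
$e^{\ii\xi\M}Y$ shows that
\begin{equation*}
\E_{\bar\ell}\big[e^{\ii\xi\M}Y\big]=\E_{\bar\ell}\big[e^{\ii\xi\M}\,\mathcal TY\big],\qquad
\mathcal TY=\frac{B(\mathfrak e)Y-\partial Y}{\ii\xi\omega}-\frac{Y\,\partial\mathcal R}{\omega}.
\end{equation*}
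If $D^qY\prec y$ for all $q\ge0$, then Proposition \ref{prop:mean}(a) gives
$D^q\mathcal TY\prec(L^{-\varepsilon}+L^{-\delta\beta/2})y$ for all $q\ge0$. Starting from
$Y=\Pi$ and iterating, we obtain any negative power of $L$. \qed

\subsection{Proof of Proposition \ref{prop:step}}

Property $(\mathrm B_{k+1})$ follows from \eqref{eq:chain} and Proposition
\ref{prop:mean}(b), applied to the real and imaginary parts of $\psi^\circ(t-\cdot)$.

The other two properties use the same smoothing. Let $\Phi$ be a function on $\R^{d'}$,
$d'\le2d$, which is a product of the moduli of $d$ linear forms with bounded complex
coefficients. Fix $\varepsilon,N>0$. Multiply $\Phi$ by a smooth cutoff at radius
$L^\varepsilon$. Then convolve with a Schwartz kernel of integral one, rescaled so that its
Fourier transform is supported in $\{|\xi|\le L^N\}$. The resulting function
$\Phi_{\varepsilon,N}$ satisfies
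\begin{equation}\label{eq:smooth}
|\hat\Phi_{\varepsilon,N}(\xi)|\le CL^{3d\varepsilon}1_{|\xi|\le L^N},\qquad
\Phi(\mathbf S)-\Phi_{\varepsilon,N}(\mathbf S)\prec L^{d\varepsilon-N}
\end{equation}
for every random vector $\mathbf S\prec1$. Indeed, the cutoff has no effect on an
overwhelming event, and the cut-off function has Lipschitz constant $O(L^{d\varepsilon})$.

\medskip
\noindent{\it Proof of $(\mathrm G_{k+1})$.}
Let $\mathbf S\in\R^{2d}$ consist of the real and imaginary parts of
$S(\psi^\circ(t_i-\cdot))$, $i\le d$. Let $\mathbf Y$ be formed in the same way from
$P_{k+1}V(t_i)+Q_{k+1}Z(t_i)$. For $\xi\in\R^{2d}$ we have $\xi\cdot\mathbf S=|\xi|S(g)$
with a test function $g$. By \eqref{eq:fl},
$\E\zeta^2=\|\K g\|^2+O((\Lambda/\bar\ell)^{1-\beta})$. So for $|\xi|\le L^\delta$,
Propositions \ref{prop:mean} and \ref{prop:char}(a) give
\begin{equation*}
\E e^{\ii\xi\cdot\mathbf S}
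=\exp\Big(-\frac{|\xi|^2}2\big(P_{k+1}^2\|g\|_{L^2}^2+Q_{k+1}^2\|\K g\|^2\big)\Big)
+O\big((1+|\xi|^2)L^{-c}\big).
\end{equation*}
The exponential is $\E e^{\ii\xi\cdot\mathbf Y}$, up to a negligible error due to
$\psi-\psi^\circ$. For $N\le\delta$, Fourier inversion and \eqref{eq:smooth} yield
\begin{equation*}
\E\Phi(\mathbf S)-\E\Phi(\mathbf Y)\prec L^{d\varepsilon-N}+L^{3d\varepsilon+(2d+2)N-c}.
\end{equation*}
Choosing first $N$ and then $\varepsilon$ small proves $(\mathrm G_{k+1})$.

\medskip
For $(\mathrm S_{k+1})$, the functions $\psi(t_i-\cdot)$ may be almost linearly dependent.
The following lemma deals with this.

\begin{Lemma}\label{lem:basis}
Let $d$ be fixed and $|t_1|,\dots,|t_d|\le T_1$, where $1\le T_1\prec1$. There are real
orthonormal Schwartz functions $g_1,\dots,g_{d'}$, $d'\le2d$, with integral zero and with
each seminorm $O_\prec(1)$, whose complex span contains every $\psi(t_i-\cdot)$.
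\end{Lemma}

\noindent{\it Proof of $(\mathrm S_{k+1})$.}
Let $\Psi^h=\E_{\bar\ell}\prod_{i\le d}U_{k+1}^h(\bar\ell t_i)$. Groups of times separated
by more than $2+2(k+2)T$ give conditionally independent factors. By the Leibniz rule and
stationarity, we may therefore assume that $|t_i|\le T_1\prec1$.

Take the functions of Lemma \ref{lem:basis} and let
$\mathbf S=(S(g_1^\circ),\dots,S(g_{d'}^\circ))$. Up to a negligible error,
$\prod_iU_{k+1}^h(\bar\ell t_i)=\Phi(\mathbf S)$, where the coefficients of $\Phi$ are
bounded by $\|\psi\|_{L^2}$ and do not depend on $h$. Now $\xi\cdot\mathbf S=|\xi|S(g)$ with
a test function that satisfies $\|g\|_{L^2}\ge1/2$.

Let $\varepsilon\le\delta$ and let $N$ be large. Apply \eqref{eq:smooth} and Fourier
inversion. Proposition \ref{prop:char}(b) removes the frequencies
$L^\varepsilon\le|\xi|\le L^N$, and Proposition \ref{prop:char}(a) treats the others. We
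obtain $\Psi^h-Y^h\prec L^{5d\varepsilon-N}$, where
\begin{equation*}
Y^h=\frac1{(2\pi)^{d'}}\int_{|\xi|\le L^\varepsilon}\hat\Phi_{\varepsilon,N}(\xi)\,
\E_{\bar\ell}\Big[e^{\ii|\xi|\M-\bar K|\xi|^2/2}\,\Pi\Big]d\xi .
\end{equation*}
All $h$-derivatives of $\M$ and $\Pi$ are $O_\prec(1)$. The same holds for $\bar K$, by
Proposition \ref{prop:mean}(c), \eqref{eq:tame} and Lemma \ref{lem:tame}. Hence
$\partial_h^qY^h\prec L^{(5d+2q)\varepsilon}$ for each $q$.

Fix $q\ge1$. By this bound and Lemma \ref{lem:local}(b),
$\partial_h^{2q}(\Psi^h-Y^h)\prec L^{C_q}$ with $C_q$ independent of $N$. The interpolation
inequality \eqref{eq:LK} of the appendix, with $q'=2q$, gives
$\partial_h^q(\Psi^h-Y^h)\prec L^{(C_q+5d\varepsilon-N)/2}$, which is at most $1$ for large
$N$. So $\partial_h^q\Psi^h\prec L^{(5d+2q)\varepsilon}$. Since $\varepsilon$ is arbitrarily
small, $(\mathrm S_{k+1})$ follows. \qed

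\subsection{Proof of Theorem \ref{thm:depth}}

The sequences in the definition of matching are admissible, and their angles stay in a
compact subset of $(0,\pi/2)$. Along subsequences on which the angles converge,
\eqref{eq:moment} applies and has a positive limit.

Suppose that $\tilde\beta=\beta$ and that \eqref{eq:signs} holds. By \eqref{eq:rec},
$F_k(0)$ depends on $m$ only through $m_1,\dots,m_k$. Replacing $m(h)$ by
$\epsilon_0m(\epsilon_1h)$ replaces $(P_k,Q_k)(h)$ by $(P_k,\pm Q_k)(\epsilon_1h)$, so it
does not change $F_k(0)$. Hence $\tilde X$ matches $X$ to depth $n$.

Conversely, suppose that $\tilde X$ matches $X$ to depth $n$. Order one gives
$\tilde\beta=\beta$ and $|\tilde m_1|=|m_1|$. This settles $n=1$, so let $n\ge2$. Given
$\theta_0>0$, let $j_n\to\infty$ and define $j_{k-1}=\lfloor(1-\beta)j_k\rfloor+d$ with a
large fixed integer $d$. Then $2^{-d}\le\tan^2\theta_k\le2^{1-d}$. So a subsequence has
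limiting angles in $(0,\theta_0]$, and at these angles
\begin{equation}\label{eq:equalF}
\tilde F_k(0)=F_k(0),\qquad k\le n .
\end{equation}
Since $\tilde P_2(0)=P_2(0)$, the case $k=2$ and \eqref{eq:mu} give $|\tilde m_2|=|m_2|$.
Using the symmetry above, we may assume that $\tilde m_1=m_1>0$ and $\tilde m_2=m_2>0$.

When all angles are zero, each $F_k$ is a positive multiple of $m'$, so $F_k'(0)>0$. By
continuity, we can choose $\theta_0$ so that $Q_k(0)>0$ and $\tilde Q_k(0)>0$ for all
$k\le n$ whenever the angles lie in $(0,\theta_0]$. Fix such angles for which
\eqref{eq:equalF} holds.

Suppose that $q\le n$ is the smallest positive index with $\tilde m_q\ne m_q$. We claim
that, for $1\le k\le q$,
\begin{equation}\label{eq:jet}
\tilde P_k-P_k=O(|h|^{q-k+1}),\qquad
\tilde Q_k-Q_k=\gamma_kh^{q-k}+O(|h|^{q-k+1}),\qquad\gamma_k\ne0 .
\end{equation}
This is clear for $k=1$. If it holds for some $k<q$, then
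$\tilde P_{k+1}-P_{k+1}=O(|h|^{q-k})$ and
\begin{equation*}
\tilde F_k-F_k=\partial_y\mu\big(P_k(0),Q_k(0)\big)\,\gamma_kh^{q-k}+O(|h|^{q-k+1}).
\end{equation*}
The partial derivative is positive because $Q_k(0)>0$. The left side is smooth, so its
Taylor expansion can be differentiated. This gives \eqref{eq:jet} for $k+1$.

At $k=q$ we find that $\tilde P_q(0)=P_q(0)$, while $\tilde Q_q(0)$ and $Q_q(0)$ are
distinct positive numbers. By \eqref{eq:mu}, this contradicts \eqref{eq:equalF}. \qed

\subsection{Proof of Theorem \ref{thm:law}}

Since $m_1m_2\ne0$, the signs in \eqref{eq:signs} are the same for all $n\ge2$. By
\eqref{eq:m},
\begin{equation*}
\Var X(0)=\sum_{q\ge1}\frac{m_q^2}{q!}\,\hat w(0)^{-2q},
\end{equation*}
and $\Var\tilde X(0)$ is the same series with $\int\tilde w$ in place of $\hat w(0)$. The
series is strictly decreasing in $\hat w(0)$ wherever it is finite. So
$\int\tilde w=\hat w(0)$, and $C_{\tilde A,q}=\epsilon_0\epsilon_1^qC_{A,q}$ for all
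$q\ge1$. As $H_q(-x)=(-1)^qH_q(x)$ and both functions are continuous, the first claim
follows.

For standard Gaussian variables $N_1,N_2$ that are jointly Gaussian with correlation $z$,
the function $z\mapsto\Cov(A(N_1),A(N_2))=\sum_{q\ge1}C_{A,q}^2z^q$ is thus the same for $A$
and $\tilde A$. Its derivative on $(-1,1)$ is $\E[A'(N_1)A'(N_2)]$, which is positive when
$A$ is monotone. Hence equal covariance functions of $X$ and $\tilde X$ force equal
covariance functions of $G$ and $\tilde G$. So $\epsilon_1\tilde G$ has the law of $G$. \qed

\appendix

\section{Proof of Lemma \ref{lem:kappa}}

Let $\sigma^2=\E|Y(0)|^2$ and $\tau=y^2\E|Z(0)|^2/\sigma^2\in[0,1]$. The correlation
function of $Y$ is $(1-\tau)\rho_V+\tau\rho_Z$, where $\rho_V$ and $\rho_Z$ are those of $V$
and $Z$. Let $z=z(\tau,t)$ be its squared modulus. The Hermite expansion of the modulus in
the real case, and its Laguerre expansion in the circular case, give
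\begin{equation*}
\Cov\big(|Y(0)|,|Y(t)|\big)=\sigma^2\Gamma(z),\qquad\Gamma(z)=\sum_{q\ge1}\Gamma_qz^q,
\end{equation*}
with $\Gamma_q\ge0$ and $0<\sum_q\Gamma_q\le1$. Hence $0<\Gamma(z)\le z$ on $(0,1]$, and
$|\Gamma^{(q)}(z)|\le q!(1-z)^{-q}$ by Cauchy's estimate.

Since $\hat\psi(0)=0$, the spectral densities of $V$ and $Z$ have integrable derivatives.
So $|\rho_V(t)|+|\rho_Z(t)|\le C/(1+|t|)$. This proves the covariance bound, and
$\kappa>0$ is clear.

The function $z$ is a convex combination of $|\rho_V|^2$,
$\operatorname{Re}\rho_V\bar\rho_Z$ and $|\rho_Z|^2$, with weights that are polynomial in
$\tau$. Each of the three is the characteristic function of a symmetric density with finite
variance. So its difference from $1$ is comparable to $\min(1,t^2)$. Consequently,
\begin{equation*}
1-z\ge c\min(1,t^2),\qquad|\partial_\tau^qz|\le C\min(t^2,t^{-2})\quad(q\ge1).
\end{equation*}
By the chain rule, every $\tau$-derivative of $\Gamma(z)$ is $O(1/(1+t^2))$ for $t\ne0$,
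uniformly in $\tau$. Thus $\int\Gamma(z)dt$ is smooth in $\tau\in[0,1]$, and $\kappa$ is
smooth away from the origin. \qed

\section{Proof of Lemma \ref{lem:local}}

(a) Let $v_1(t)=v(t)(1-\operatorname{dist}(t,J)/\ell)_+$. By \eqref{eq:fl},
$1/f_{\le\ell}(\lambda)\le C\ell^{\beta-1}(1+\ell^2\lambda^2)$. For $u\in L^2(J)$,
Plancherel's identity and the Cauchy--Schwarz inequality give
\begin{equation*}
\Big|\int uv\Big|=\Big|\int uv_1\Big|
\le C\,\|1_{r\le\ell}\K u\|\;\ell^{(\beta-1)/2}\big(\|v_1\|_{L^2}+\ell\|v_1'\|_{L^2}\big).
\end{equation*}
The support of $v_1$ has measure $O_\prec(\ell)$. The Riesz representation theorem now
provides $\mathfrak v$.

(b) Take $\mathfrak v$ from (a) with $v=1$. Translating $B$ by $x\mathfrak v$ turns $\Phi^h$
into $\Phi^{h+x}$ and does not change the noise in $\{r>\ell\}$. By the Cameron--Martin
formula,
\begin{equation*}
\E_\ell\Phi^{h+x}=\E_\ell\big[\Phi^h\exp\big(xB(\mathfrak v)-x^2\|\mathfrak v\|^2/2\big)\big].
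\end{equation*}
Differentiate at $x=0$, and use H\"older's inequality and
$\|\mathfrak v\|\prec\ell^{\beta/2}$.

(c) Let $J$ be the set associated with $\Phi$, and let $\HH_J$ be the closure of
$\K L^2(J)$. For a unit vector $\mathfrak e$ supported in $\{r>\Lambda\}$, put
$v(t)=\iint\varphi_{s,r}(t)\mathfrak e(s,r)\,ds\,dr$. The Cauchy--Schwarz inequality gives
$|v|+\Lambda|v'|\le C\Lambda^{-\beta/2}$. By (a), for $u\in L^2(J)$,
\begin{equation*}
|\langle\K u,\mathfrak e\rangle|=\Big|\int uv\Big|\le\varrho\,\|\K u\|,
\qquad\varrho\prec L^{-\delta\beta/2}.
\end{equation*}
So multiplication by $1_{r>\Lambda}$ has norm at most $\varrho$ on $\HH_J$. The $i$-th chaos
kernel of $\Phi^h$ lies in $\HH_J^{\otimes i}$, and $\E_\Lambda$ multiplies it by
$1_{r>\Lambda}$ in each variable. Hence the $i$-th chaos of $\E_\Lambda\Phi^h$ has $L^2$
norm at most $\varrho^i\|\Phi^h\|_2$. For $p\ge2$ and large $L$, hypercontractivity gives
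\begin{equation*}
\|D^q\E_\Lambda\Phi^h\|_p\le\sum_{i\ge q}i^{q/2}(p-1)^{i/2}\varrho^i\|\Phi^h\|_2
\le C_{p,q}\,\varrho^q\|\Phi^h\|_2 .
\end{equation*}
This proves (c). \qed

\section{Proof of Lemma \ref{lem:tame}}

Write $[Y]=\sup_{h\in I}\|Y^h\|_p$. The Landau--Kolmogorov inequality on a compact interval,
applied after pairing with elements of the dual of $L^p$, states that for $q\le q'$,
\begin{equation}\label{eq:LK}
[\partial_h^qY]\le C_{q',I}\,[Y]^{1-q/q'}\big([Y]+[\partial_h^{q'}Y]\big)^{q/q'}.
\end{equation}
If $Y$ is $h$-tame, this gives $\partial_h^qY^h\prec yL^{Cq/q'}$ with $C$ independent of
$q'$. Taking $q'$ large proves the first claim.

If $Y$ is $D$-tame, choose $q'>q$ so large that $D^{q'}Y\prec y$. Write $Y=Y_1+Y_2$, where
$Y_1$ is the projection onto the chaoses of order less than $q'$. Hypercontractivity gives
$\|D^qY_1\|_p\le C\|Y\|_2$. Moreover, $\E D^iY_2=0$ for $i<q'$. So repeated use of the
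Poincar\'e inequality gives $\|D^qY_2\|_p\le C\|D^{q'}Y\|_p$. \qed

\section{Proof of Lemma \ref{lem:cramer}}

Suppose first that $|\xi|\sigma\ge2$. The variable $\Delta-\xi^{-1}\sin\xi\Delta$ is
centered and has $L^2$ norm at least $\sigma/2$. Its Malliavin derivative is
$(1-\cos\xi\Delta)D\Delta$. By the Poincar\'e and H\"older inequalities,
\begin{equation*}
\sigma/2\le x\,\|1-\cos\xi\Delta\|_4\le x\,\big(8\,\E(1-\cos\xi\Delta)\big)^{1/4}.
\end{equation*}
If $0<|\xi|\sigma<2$, apply this to $N\xi$, where
$N=\lceil2/(|\xi|\sigma)\rceil\le4/(|\xi|\sigma)$, and use
$1-\cos Nt\le N^2(1-\cos t)$. \qed

\section{Proof of Lemma \ref{lem:basis}}

We use the Tur\'an--Nazarov inequality \cite{Nazarov}. Let
$\pi(\lambda)=\sum_{i\le d}\alpha_ie^{-\ii\lambda t_i}$ with real $t_i$, and let $E$ be a
subset of positive measure of an interval $E'$. Then
$\sup_{E'}|\pi|\le(C|E'|/|E|)^{d-1}\sup_E|\pi|$, with an absolute constant $C$.

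Let $g=\sum_i\alpha_i\psi(t_i-\cdot)$ have $L^2$ norm one. Then
$\hat g(\lambda)=\hat\psi(-\lambda)\pi(\lambda)$. Fix an interval on which
$|\hat\psi(-\lambda)|\ge c$. By Chebyshev's inequality, $|\pi|\le C$ on half of it. Hence
$|\pi(\lambda)|\le C(1+|\lambda|)^{d-1}$ on $\R$. Let $\chi$ be a Schwartz function with
$\hat\chi=1$ on $[-1,1]$. Then $\pi=\pi\star T_1\chi(T_1\cdot)$, so
$|\pi^{(q)}(\lambda)|\le C_qT_1^q(1+|\lambda|)^{d-1}$. Thus each Schwartz seminorm of $g$ is
$O_\prec(1)$. Also $\int g=0$.

If $\psi$ is real, take an orthonormal basis of the real span of the $\psi(t_i-\cdot)$. If
$\psi$ is analytic, take an orthonormal basis of their complex span. Its elements have
spectrum in one half-line, so the product of any two of them has integral zero. Their real
and imaginary parts, multiplied by $\sqrt2$, are therefore orthonormal. \qed

\end{document}
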